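# Wide flat minima persist up to capacity in two-layer neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica calculations predict that non-convex networks storing random patterns have wide flat minima (WFM), that is, solutions whose local entropy is almost maximal over a range of distances. We prove this for the tree committee machine at every load below its capacity, with a width that does not depend on the number $K$ of hidden units. We also determine how flat the best minima are. For Gaussian inputs, their entropy deficit at distance $\theta$ is $\exp[-\Theta(\theta^{-1}+K^{-1/2}\theta^{-2})]$, uniformly in $K$. At fixed $K$, WFM exist up to capacity for every non-constant output function. This includes the parity machine, whose minima however shrink as $K$ grows. The existence results also hold for binary inputs below the Gaussian capacity.

## I. Introduction

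The zero-error configurations of a neural network can differ greatly in how well they tolerate changes of the weights. Local entropy measures this tolerance through the volume of solutions near a given one.

Baldassi, Pittorino and Zecchina (2020), hereafter BPZ, computed this quantity for two-layer networks with continuous weights. Their central result is that the tree committee machine has WFM. It comes from a non-rigorous replica calculation for $K=3$ and $K\to\infty$, with saddle point equations solved numerically. A large-$K$ calculation led them to conclude that the parity machine has no WFM.

Later statistical physics work treated ReLU units (Baldassi et al., 2019), related flatness to margins (Baldassi et al., 2021, 2023), and studied teacher-student committees (Annesi et al., 2026). The closest rigorous results concern single-layer models. They include wide connected clusters in the binary perceptron (Abbe et al., 2022), the equality of its algorithmic capacities with and without a small margin (arXiv:2612.20896), and the free energy of the spherical perceptron (OpenAI, 2026). For committee machines there are rigorous upper bounds on the capacity (Stojnic, 2023), but we know of no proof of the BPZ prediction.

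Our results are the following.

(i) The committee machine has WFM for every odd $K$ and every load below capacity.

(ii) Their width is bounded below uniformly in $K$.

(iii) The optimal flatness obeys a two-sided law, with a crossover at distance $K^{-1/2}$.

(iv) At fixed $K$, every tree network has WFM up to its capacity. What separates the committee machine from the parity machine is property (ii).

## II. WFM exist at every load below capacity

### A. Tree networks with continuous weights

There are $K$ hidden units with $n$ inputs each, $N=nK$ weights $W=(w_1,\dots,w_K)$, and $P=\lfloor\alpha N\rfloor$ patterns. The inputs $\xi^\mu_\ell\in\mathbb R^n$ have independent entries, either standard Gaussian or uniform on $\pm1$. The labels $\sigma^\mu$ are independent uniform signs. A non-constant *decoder* $D:\{\pm1\}^K\to\{\pm1\}$ produces the output. It is the majority for the committee machine ($K$ odd) and the product for the parity machine.

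We say that $W$ *stores* pattern $\mu$ if the fields $x^\mu_\ell=w_\ell\cdot\xi_\ell^\mu$ are nonzero and $D(\operatorname{sign}x^\mu)=\sigma^\mu$. The set $\mathcal S\subset\mathbb R^N$ of *solutions* consists of the $W$ that store all patterns. Its subset $\mathcal S_\kappa$ consists of those with *margin* $\kappa$, meaning that all $|x_\ell^\mu|\ge\kappa$. We call $W$ *normalized* if all $|w_\ell|=1$.

"With high probability" (w.h.p.) refers to $n\to\infty$ with everything else fixed. The *capacity* $\alpha_c$ is the supremum of the loads $\alpha$ at which $\mathcal S\neq\emptyset$ w.h.p. for Gaussian inputs. We will not need its value.

### B. Local entropy

Let $\gamma$ be the standard Gaussian measure. The normalized local entropy at distance $\theta$ is
$$\mathscr V(W,\theta)=\frac1N\ln\gamma\{G\in\mathbb R^N:\ W+\theta G/\sqrt n\in\mathcal S\}\le0 .$$
This is the zero-temperature local free entropy of BPZ with a quadratic coupling, taken per weight and relative to its value at $\alpha=0$. The distance is thus fixed by a Lagrange multiplier. Two perturbed copies of a normalized $W$ have typical overlap $q_1=1/(1+\theta^2)$. The signature of a WFM is a plateau of $\mathscr V$ near $0$ at small $\theta$.

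### C. The flatness of the committee machine

Put
$$\Lambda(\theta)=\frac1\theta+\frac1{\sqrt K\,\theta^2}.$$

**Theorem 1.** *Let $0<\alpha<\alpha'$. There are $c,C,\theta_*>0$, depending only on $\alpha$ and $\alpha'$, such that the following holds at load $\alpha$ for every committee machine with $\alpha_c(K)>\alpha'$.*

*(a) For either input law and every $\theta_{\min}\in(0,\theta_*)$, w.h.p. there is a normalized solution $W$ with*
$$\mathscr V(W,\theta)\ge-e^{-c\Lambda(\theta)}\qquad\text{for all }\theta\in[\theta_{\min},\theta_*].$$

*(b) For Gaussian inputs and every $\theta\in(0,\theta_*]$, w.h.p. every normalized $W$ has*
$$\mathscr V(W,\theta)\le-e^{-C\Lambda(\theta)}.$$

The plateau is therefore flat to all orders in $1-q_1$. For the best minima, $\ln(1/|\mathscr V|)$ is of order $(1-q_1)^{-1/2}$ when $1-q_1\gg1/K$, and of order $K^{-1/2}(1-q_1)^{-1}$ when $1-q_1\ll1/K$. We also show that $\inf_K\alpha_c(K)>0$, so there are fixed loads at which the theorem covers all odd $K$.

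### D. The parity machine has WFM, but they shrink with $K$

**Theorem 2.** *Fix $K$, a decoder, and $\alpha<\alpha_c$. There is $\kappa>0$ such that, for either input law, w.h.p. there is a normalized $W\in\mathcal S_\kappa$, and*
$$\mathscr V(W,\theta)\ge-2\alpha K\,e^{-\kappa^2/(4\theta^2)}\qquad\text{for all }\theta\le\kappa/2.\tag{1}$$

The absence of WFM found by BPZ for the parity machine thus comes from sending $K\to\infty$ at a fixed distance. In that limit their value $-\alpha\ln2$ is a rigorous upper bound.

**Proposition 3.** *Fix $\alpha,\theta,\delta>0$. For the parity machine with Gaussian inputs and $K$ large enough, w.h.p. every normalized $W$ has $\mathscr V(W,\theta)\le-\alpha\ln2+\delta$.*

### E. The connection between spare inputs and flatness

Below capacity, the patterns can be stored without using a fraction $\varepsilon$ of the inputs. At fixed $K$, these spare inputs give every solution of the smaller network a margin (Appendix B). That margin depends on $K$, so Theorem 1 needs another argument.

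We first relax the constraints so that they tolerate weight changes of size $s$. The smaller network then has relaxed volume about $s^{(1-\varepsilon)N}$, and the full network inherits this bound. The volume far exceeds that of a ball of radius $r=s^{1-\varepsilon/2}$. Hence the Gibbs measure fluctuates on a scale much larger than $s$.

These fluctuations let us exchange relaxed constraints, one at a time, for constraints that a centre and many perturbed replicas must all satisfy. The entropy cost per pattern is independent of $s$, so the surplus of order $\varepsilon N\ln(1/s)$ pays for it (Appendix D). A final step repairs the few remaining errors (Appendix C).

Several ingredients are borrowed. Real replicas come from Baldassi et al. (2016) and BPZ. Adding one pattern at a time to a truncated free energy follows Talagrand (2011) and Nakajima and Sun (2023). The averaging over a new pattern is a form of the projection argument of Diaconis and Freedman (1984). Lemma 4 is the standard null space argument (Kashin, 1977; Cohen et al., 2009), and we pass to binary inputs by Lindeberg's method (Chatterjee, 2006).

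## Conclusions and future directions

In tree networks with continuous weights, the threshold for WFM equals the storage capacity. For the committee machine, both the width and the flatness law are uniform in $K$.

We have not matched the constants $c$ and $C$, and our $\theta_*$ is very small near capacity. We make no claim about the connectivity of these minima or about algorithms that find them. In particular, the results are compatible with a non-monotonic entropy profile at larger distances, as predicted for perceptrons by Baldassi et al. (2023).

## Appendix A: Tools

Constants $c,C$ may change from line to line and never depend on $n$. Let $X_\ell$ be the $P\times n$ matrix with rows $\xi^\mu_\ell$. We use the Hoeffding, Bernstein, Berry–Esseen and bounded differences inequalities, and $s$-nets of the unit sphere of size at most $(3/s)^n$. We also use the following facts.

**(F1)** Hölder's inequality, applied to the density of a shifted Gaussian, gives
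$$\sqrt{-\ln\gamma(A+v)}\le\sqrt{-\ln\gamma(A)}+|v|/\sqrt2 .$$
Hence $\gamma(A+v)\ge\gamma(A)^2e^{-|v|^2}$. Also, the points farther than $t$ from $A$ have measure at most $e^{-t^2/4}/\gamma(A)$ (Ledoux, 2001).

**(F2)** A centred Gaussian vector satisfies $\mathbb P(\max_i|Z_i|<t)\ge\prod_i\mathbb P(|Z_i|<t)$ (Šidák, 1967).

**(F3)** Let $P\le Ln$. For either input law, w.h.p. $\|X_\ell\|\le C(\sqrt P+\sqrt n)$, all $|\xi_\ell^\mu|^2=(1+o(1))n$, and $|X_\ell^Tv|\ge\frac12\sqrt n|v|$ for all $v$ with at most $c_Ln$ nonzero entries (Vershynin, 2018).

**(F4)** For $p\ge4$ and $t\ge1$, the least singular value of a $k\times(k+p)$ Gaussian matrix is below $(p+1)/(et\sqrt{k+p})$ with probability at most $t^{-p}$ (Halko et al., 2011, Prop. 10.4).

**(F5)** The correlation between functions of two jointly Gaussian vectors is at most their largest canonical correlation (Gebelein's inequality; Janson, 1997, Ch. 10).

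**(F6)** Let $Z_1,\dots,Z_P$ be centred jointly Gaussian vectors whose covariance is at most $q$ times its block diagonal part. Then $\mathbb P(Z_\mu\in A_\mu\ \forall\mu)\le\prod_\mu\mathbb P(Z_\mu\in A_\mu)^{1/q}$ (Chen et al., 2015, Thm. 1).

**(F7)** For independent uniform signs $\epsilon_\mu$ and points $\xi^\mu\in\mathbb R^n$, we have $\mathbb E\sup_H|\sum_\mu\epsilon_\mu1_H(\xi^\mu)|\le C\sqrt{nP}$, where $H$ ranges over affine half-spaces (Vershynin, 2018, Sec. 8.3).

On the event (F3), a perturbation of size $\theta$ moves a given field by $\kappa$ or more with probability at most $e^{-\kappa^2/(4\theta^2)}$. So (F2) proves (1) for every $W\in\mathcal S_\kappa$, normalized or not.

## Appendix B: Margins from spare inputs

**Lemma 4.** *Let $\|X\|\le L\sqrt n$, let $I$ be a set of rows, and let $k\ge n/L$. Suppose that $|X^Tv|\ge\sqrt n|v|/L$ whenever $v$ has at most $|I|+k$ nonzero entries. Then all $v\in\mathbb R^P$ satisfy*
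$$\sqrt n\,|v|\le C_L\big(|X^Tv|+\|v_{I^c}\|_1\big).$$

*Proof.* Write $v=v'+v''$, where $v'$ keeps the entries in $I$ and the $k$ largest others in absolute value. Then $|v''|\le\|v_{I^c}\|_1/\sqrt k$ and $\sqrt n|v'|\le L(|X^Tv|+L\sqrt n|v''|)$. ∎

Take $I=\emptyset$ and use (F3). The function $|X^Tv|+\|v\|_1$ is the support function of $\{Xu+e:|u|\le1,\ \|e\|_\infty\le1\}$, so this set contains the ball of radius $\sqrt n/C$. Thus, w.h.p., for every $\ell$ and $y\in\mathbb R^P$ there is $u$ with
$$|u|\le C|y|/\sqrt n,\qquad\|X_\ell u-y\|_\infty\le C|y|/\sqrt n,\tag{2}$$
where $C$ depends on $\alpha K$.

**Lemma 5.** *Let $X$ be a $P\times n$ Gaussian matrix with $P\le Ln$, and let $n_0=\lfloor(1-\varepsilon)n\rfloor$. There is $\kappa=\kappa(L,\varepsilon)>0$ for which the following holds w.h.p. If $\tau\in\{\pm1\}^P$ equals $\operatorname{sign}(Xw)$ for some $w$ supported on the first $n_0$ coordinates, then some unit vector $w'$ has $\tau_\mu(Xw')_\mu\ge\kappa$ for all $\mu$.*

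*Proof.* Let $k=\lfloor\varepsilon n/3\rfloor$. Apply (F4) with a union bound over the $2^P$ sets of rows. For some $c=c(L,\varepsilon)$, w.h.p. the following matrices all have least singular value at least $c\sqrt n$:

- any $n_0+k$ rows, restricted to the first $n_0$ columns;
- any set of at most $n_0+2k$ full rows.

Take $|w|=1$. By the first property, $I=\{\mu:|(Xw)_\mu|<c\}$ has fewer than $n_0+k$ elements. By the second, Lemma 4 applies to $I$.

Let $v_\mu=\tau_\mu p_\mu$, where $p$ is a probability vector. Then $c\|v_{I^c}\|_1\le v\cdot Xw\le|X^Tv|$. Lemma 4 gives $1\le\sqrt P|v|\le|X^Tv|/\kappa$ for a suitable $\kappa$. By the minimax theorem,
$$\max_{|w'|\le1}\min_\mu\tau_\mu(Xw')_\mu=\min_p|X^Tv|\ge\kappa.\qquad∎$$

Choose $\varepsilon$ with $\alpha<(1-\varepsilon)\alpha_c$. W.h.p. some solution uses only the first $n_0$ inputs of each unit. Applying Lemma 5 to each unit proves Theorem 2 for Gaussian inputs.

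## Appendix C: From real replicas at positive temperature to local entropy

Fix $Y\ge0$ and distances $\theta_1,\dots,\theta_Y\in(0,1/3]$. A *configuration* is $O=(O_1,\dots,O_K)$, where $O_\ell$ is an $n\times(Y+1)$ matrix with orthonormal columns $w_\ell,g_\ell^1,\dots,g_\ell^Y$. Let $\lambda$ be the uniform probability measure on configurations. The replicas are $W^0=W$ and $W^a=W+\theta_ag^a$.

A pattern determines $z=(O_\ell^T\xi_\ell)_\ell$, with coordinates $z_\ell^a$. The replicas have fields $x^0_\ell=z^0_\ell$ and $x_\ell^a=z_\ell^0+\theta_az_\ell^a$. For Gaussian inputs and fixed $O$, the vector $z$ is standard Gaussian.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. For $\eta\in(0,1]$ define
$$b=1\{\text{all replicas store the pattern}\}\prod_{a,\ell}\chi(x_\ell^a/\eta),\qquad b_\beta=e^{-\beta(1-b)},\qquad Z_\beta=\int\prod_{\mu\le P}b_\beta(z^\mu)\,d\lambda .$$
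For each label, $b$ is a smooth function of $z$ with bounded derivatives. One pattern changes $\ln Z_\beta$ by at most $\beta$, so
$$\operatorname{Var}\ln Z_\beta\le\beta^2P.\tag{3}$$

**Proposition 6.** *Suppose that, for Gaussian inputs, $\liminf_nN^{-1}\mathbb E\ln Z_\beta\ge-R$ for every $\beta>0$. Then for either input law, w.h.p. some normalized $W^*\in\mathcal S_{\eta/4}$ satisfies*
$$\sum_{a=1}^Y\mathscr V(W^*,\theta_a)\ge-R-1.$$

*Proof.* Here constants may depend on $\alpha,K,R,\eta$ and the list $(\theta_a)$. Distances between weights are measured by $\max_\ell|w_\ell-w'_\ell|$.

*Step 1: binary inputs.* Let $Z'_\beta$ be the integral restricted to the set $\Omega$ where all entries of $O$ have modulus at most $n^{-2/5}$. For Gaussian inputs, rotation invariance gives $\mathbb E[Z'_\beta/Z_\beta]=\lambda(\Omega)\to1$. Also $Z'_\beta/Z_\beta\ge\lambda(\Omega)e^{-\beta P}$. Hence $\mathbb E\ln Z'_\beta=\mathbb E\ln Z_\beta-o(N)$.

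At fixed $\beta$, the third derivative of $\ln Z'_\beta$ in any one input entry is uniformly $O(n^{-6/5})$. Replace the $O(n^2)$ Gaussian entries by signs, one at a time. The first two moments agree, so Taylor's formula bounds the total change of $\mathbb E\ln Z'_\beta$ by $O(n^{4/5})$. Since $Z_\beta\ge Z'_\beta$, the hypothesis holds for both input laws.

*Step 2: the errors are small.* Write $\langle\cdot\rangle$ for the Gibbs average, and set
$$\mathcal E=\sum_\mu(1-b(z^\mu)),\qquad\mathcal B=\sum_\mu1\{b(z^\mu)=0\}(1+|z^\mu|^2).$$
Fix a large $\beta_0$. For large $n$,
$$\int_{\beta_0}^{\beta_0^2}\mathbb E\langle\mathcal E\rangle\, d\beta\le-\mathbb E\ln Z_{\beta_0^2}\le(R+1)N.$$
So some $\beta=\beta(n)\in[\beta_0,\beta_0^2]$ has $\beta\,\mathbb E\langle\mathcal E\rangle\le(R+1)N/\ln\beta_0$.

The Gibbs measure is at most $e^\beta$ times the one without pattern $\mu$, and $z^\mu$ has sub-Gaussian coordinates for fixed $O$. Thus, for a suitable $C$,
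$$\mathbb E\big\langle(1+|z^\mu|^2)1\{|z^\mu|^2>C\beta\}\big\rangle\le e^{-\beta}.$$
Together these bounds give $\mathbb E\langle\mathcal B\rangle\le CN/\ln\beta_0$.

Given a small $\delta>0$, choose $\beta_0$ to make this at most $\delta^3N$, and let $U=\{O:\mathcal B\le\delta^2N\}$. By Markov's inequality and (3), with probability at least $1-2\delta-o(1)$,
$$\lambda(U)\ge Z_\beta/2\ge Z_{\beta_0^2}/2\ge e^{-(R+1/4)N}.$$

*Step 3: repair.* Choose $\tau^\mu$ with $D(\tau^\mu)=\sigma^\mu$. For $O\in U$, a replica $a$ and a unit $\ell$, put $y_\mu=\tau^\mu_\ell-w^a_\ell\cdot\xi_\ell^\mu$ if $b(z^\mu)=0$, and $y_\mu=0$ otherwise. Then $|y|\le C\delta\sqrt n$. The patterns with $b\ne0$ are already stored with margin $\eta$. So for small $\delta$, (2) shows that every $W^a$, including $W^0$, is within $C\delta$ of $\mathcal S_{\eta/2}$.

*Step 4: volumes.* Generate $O$ by applying Gram–Schmidt to a uniform normalized $W$ and independent Gaussian vectors $G^1,\dots,G^Y$. The event $\max_{a,\ell}|G_\ell^a/\sqrt n-g_\ell^a|\le\delta$ has probability tending to one. It depends only on the triangular factors, so it is independent of $O$.

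By Fubini's theorem, for some $W$ this event and $\{O\in U\}$ hold together with conditional probability at least $e^{-(R+1/2)N}$. By Step 3, this $W$ is within $C\delta$ of a normalized $W^*\in\mathcal S_{\eta/4}$. Moreover the sets
$$U_a=\{G:\ \max_\ell|G_\ell|\le2\sqrt n,\ \ W^*+\theta_aG/\sqrt n\text{ is within }C\delta\text{ of }\mathcal S_{\eta/2}\}$$
satisfy $\prod_a\gamma(U_a)\ge e^{-(R+1/2)N}$.

Write a standard Gaussian vector as $\sqrt{1-\delta}\,G+\sqrt\delta\,G'$. For $G\in U_a$, the point $W^*+\theta_a\sqrt{1-\delta}\,G/\sqrt n$ is within $C\delta$ of a point of $\mathcal S_{\eta/2}$. Apply (1) to the latter at distance $\theta_a\sqrt\delta$, and then (F1) with a shift of $G'$ of squared length at most $C\delta N$. The conditional probability of landing in $\mathcal S$ is at least $e^{-C\delta N}$. Hence
$$\mathscr V(W^*,\theta_a)\ge N^{-1}\ln\gamma(U_a)-C\delta .$$
Sum over $a$. Since $\delta$ can be arbitrarily small, the conclusion holds w.h.p. ∎

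**Theorem 2 for binary inputs.** First take Gaussian inputs and a normalized $W\in\mathcal S_\kappa$, with $\kappa\le1$. For a small fixed $\theta$, the point $W+\theta G/\sqrt n$ lies in $\mathcal S_{\kappa/2}$ with probability at least $e^{-n}$, by (F2). It has a unit of norm above $2$ with probability at most $e^{-2n}$, and its density is at most $(n/2\pi\theta^2)^{N/2}$.

So $\mathcal S_{\kappa/2}$ fills at least a fraction $e^{-RN}$ of the product of the balls of radius $2$, for some constant $R$. Normalizing gives $\lambda(\mathcal S_{\kappa/4})\ge e^{-RN}$ w.h.p., with $Y=0$. Since always $\ln Z_\beta\ge-\beta P$, Proposition 6 applies with $\eta=\kappa/8$. It gives margin $\kappa/32$ for binary inputs. ∎

## Appendix D: Wide flat minima of the committee machine

Inputs are Gaussian from here on. For the committee machine we absorb the labels into the inputs, so that all labels are $+1$. Write
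$$h(x)=K^{-1/2}\sum_\ell\operatorname{sign}x_\ell,\qquad h_\mu(W)=h(x^\mu),\qquad d(W,W')=K^{-1}\sum_\ell|w_\ell-w'_\ell|.$$

### 1. Continuity of the votes

**Lemma 7.** *Let $A,M\ge1$, $P\le AN$ and $K\ge K_0(A,M)$. W.h.p., for all $s\in(0,1/2]$ and all normalized $W,W'$ with $d(W,W')\le s$,*
$$\Delta(W,W')^2:=\frac1N\sum_\mu\min\{(h_\mu(W)-h_\mu(W'))^2,M^2\}\le C_A\big(s\ln(1/s)+K^{-1/3}\big).$$

*Proof.* We use chaining for the pseudometric $\Delta$. For a fixed pair with $d\le t$, the difference $h_\mu(W)-h_\mu(W')$ is a sum of independent centred terms, bounded by $2/\sqrt K$ and of total variance at most $2t$. Put $v=t+M/\sqrt K$. Bernstein's inequality bounds the tail at $u\le M$ by $2e^{-u^2/4v}$. Hence $\mathbb Ee^{N\Delta^2/8v}\le3^P$.

Let $T_j$ be a product of $2^{-j}$-nets, so that $|T_j|\le e^{2jN}$, and let $J=\lceil3\log_2K\rceil$. By a union bound, w.h.p.
$$\Delta^2\le C_A\,j\,(2^{-j}+M/\sqrt K)$$
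for all $1\le j\le J$ and all pairs in $T_j\cup T_{j+1}$ with $d\le3\cdot2^{-j}$.

For the last link, let $w'$ be one of the at most $(6K^3)^n$ points of a $2^{-J}$-net. The probability that at least $10n$ of its fields have modulus at most $K^{-2}$ is at most $(A/K)^{10n}$. For large $K$, w.h.p. this happens for no $w'$. If $|w-w'|\le K^{-3}$, at most $\|X_\ell\|^2K^{-2}\le n$ fields differ by more than $K^{-2}$. So at most $11n$ signs differ in each unit, and $\Delta^2\le22M/\sqrt K$ between $W$ and its approximation in $T_J$.

We may assume $s\ge1/K$. Chain both $W$ and $W'$ up to the level $j$ with $2^{-j-1}<s\le2^{-j}$. This gives
$$\Delta\le C_A\big(\sqrt{s\ln(1/s)}+J^{3/2}M^{1/2}K^{-1/4}\big),$$
which suffices for large $K$. ∎

### 2. The replicas vote alike

For $\zeta\in(0,1/4]$ put
$$c_\zeta=\zeta^3/20000,\qquad\omega=\sum_{a=1}^Ye^{-c_\zeta\Lambda(\theta_a)}.$$

**Lemma 8.** *Let $z$ be standard Gaussian and $\omega\le1$. Let $m\in\mathbb R^K$ have all $|m_\ell|\le t/\sqrt K$. For $u\ge\zeta$,*
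$$\mathbb P\Big(\max_a|h(x^a+m)-h(x^0+m)|>u+t/9\Big)\le2\omega^{u/\zeta}+4e^{-c_\zeta\sqrt K}.$$

*Proof.* First let $\theta_a\ge\zeta/(50\sqrt K)$. Each unit changes sign with probability at most $\theta_a$, and the mean of its change has modulus at most $|m_\ell|\theta_a^2$. So the vote difference has mean at most $t/9$ in modulus and variance at most $4\theta_a$. Its centred terms are bounded by $4/\sqrt K\le200\theta_a/\zeta$. Since $\Lambda(\theta_a)\le51/(\zeta\theta_a)$, Bernstein's inequality bounds the probability for replica $a$ by
$$2e^{-\zeta u/(142\theta_a)}\le2\big(e^{-c_\zeta\Lambda(\theta_a)}\big)^{u/\zeta}.$$
These terms sum to at most $2\omega^{u/\zeta}$.

For the other replicas, let $k=\lceil\zeta\sqrt K/4\rceil$ and rank the units by increasing $|x_\ell^0+m_\ell|$. The $j$-th value is below $j/4K$ with probability at most $\binom Kj(j/5K)^j\le(e/5)^j$. Outside an event of probability $3e^{-c_\zeta\sqrt K}$, this happens for no $j\ge k$.

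Condition on such an $x^0$. In replica $a$ the units flip independently, and the one of rank $j\ge k$ flips with probability at most $e^{-\nu j/k}$, where
$$\nu=\frac{k^2}{32K^2\theta_a^2}\ge4 .$$
These probabilities sum to at most $2ke^{-\nu}$. A vote difference above $\zeta$ needs at least $k$ such flips. It therefore has probability at most
$$(2e^{1-\nu})^k\le e^{-\nu k/2}\le e^{-2c_\zeta\Lambda(\theta_a)},$$
where we used $\Lambda(\theta_a)\le2/(\sqrt K\theta_a^2)$. As $\Lambda(\theta_a)\ge\sqrt K$, the sum over these $a$ is at most $e^{-c_\zeta\sqrt K}$. ∎

### 3. Exchanging one pattern

The relaxed constraint is
$$f(z)=\exp\Big(-\frac{\min\{h(x^0)_-^2,M^2\}}{2\rho^2}\Big),\qquad h_-=\max(-h,0).$$

**Lemma 9.** *Let $\varepsilon,r\in(0,1/2)$ and $0<\rho^2\le\varepsilon r/6$. There are $B$, depending only on $\varepsilon$, and $\zeta,M,K_0$, depending only on $r$, with the following property. Let $K\ge K_0$, $\omega\le\zeta$, $\eta=\zeta r^K/(2K(Y+1))$ and $\beta>0$. Then*
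$$\mathbb E\big[(1+\varepsilon)\ln\langle f\rangle-\ln\langle b_\beta\rangle\big]_+\le B+o(1),$$
*uniformly over probability measures $\langle\cdot\rangle$ with density at most $(2r)^{-N}$ with respect to $\lambda$. The expectation is over one pattern.*

*Proof.* We fix $\zeta\le1/4$ in Step 4. We then take $M\ge1$ with $e^{-M^2/2}\le\zeta$, and $K_0$ large in terms of $\zeta$ and $r$. In this proof $C$ is absolute.

*Step 1: part of the pattern averages out.* Let $\Sigma_\ell=\langle O_\ell O_\ell^T\rangle$ and $d_n=\lceil\sqrt n\rceil$. Let $\Pi_\ell$ project onto the orthogonal complement of the top $d_n$ eigenvectors of $\Sigma_\ell$. Let $T$ denote expectation over the vectors $\Pi_\ell\xi_\ell$, with the rest of the pattern held fixed.

Under $T$, the blocks $z_\ell$ are independent, with covariances $Q_\ell=O_\ell^T\Pi_\ell O_\ell\preceq I$. Put $v_\ell=(\det Q_\ell)^{1/2}$, so that $Q_\ell\succeq v_\ell^2I$. Call $O$ *free* if $\prod_\ell v_\ell\ge r^K$.

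Under $\lambda$, each $v_\ell^2$ has Wilks' distribution. It is a product of independent $\mathrm{Beta}(\frac{n-d_n-a}2,\frac{d_n}2)$ variables, $0\le a\le Y$ (Anderson, 2003, Sec. 8.4). With $k=n-d_n-Y-2$, the beta integrals give
$$\int\prod_\ell v_\ell^{-k}\,d\lambda\le n^{K(Y+1)d_n}=e^{o(n)}.$$
By Markov's inequality, the non-free configurations have $\lambda$-measure at most $r^Ne^{o(n)}$. Their $\langle\cdot\rangle$-measure is thus $o(1)$.

For free $O,O'$, the largest canonical correlation under $T$ between $z(O)$ and $z(O')$ is at most $r^{-2K}\max_\ell\|O_\ell^T\Pi_\ell O'_\ell\|$. For two independent samples from $\langle\cdot\rangle$,
$$\big\langle\|O_\ell^T\Pi_\ell O'_\ell\|_F^2\big\rangle=\operatorname{tr}\big[(\Pi_\ell\Sigma_\ell)^2\big]\le(Y+1)^2/d_n .$$
By (F5), $T(\langle\varphi\rangle-\langle T\varphi\rangle)^2=o(1)$ for any $\varphi(z)$ with values in $[0,1]$.

Both $f$ and $b_\beta$ have positive lower bounds independent of $n$. At a cost $o(1)$, we may therefore replace them by $Tf$ and $Tb_\beta$, and condition $\langle\cdot\rangle$ on being free. Note that $Tb_\beta\ge p:=T1\{b=1\}$. In Steps 2 and 3 we fix a free $O$.

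*Step 2: the lower tail of $p$.* We show that
$$\mathbb E(\ln p)^2\le L:=Cr^{-12}.\tag{4}$$
The set $J=\{\ell:v_\ell\ge r^3\}$ has at least $2K/3$ elements. Put $m=(t/\sqrt K)1_J$ and $F_t=\{\min_ah(x^a+m)<0\}$. These events decrease with $t$.

For $9\le t\le\sqrt K$ we have $\mathbb Eh(x^0+m)\ge4t/9$. Hoeffding's inequality and Lemma 8 with $u=t/9$ give
$$\mathbb P(F_t)\le3e^{-t/9}+4e^{-c_\zeta\sqrt K}.$$
For $t\ge K$, the event $F_t$ requires some $x^a_\ell\le-\sqrt t$, because $J$ is a majority. Since $c_\zeta\Lambda(\theta)\le2/\theta^2$, this has probability at most
$$K\Big(e^{-t/8}+\sum_ae^{-t/(8\theta_a^2)}\Big)\le K\big(e^{-t/8}+\omega^{t/16}\big)\le2te^{-t/16}.$$
Take $K_0$ so large that $7e^{-c_\zeta\sqrt K}\le K^{-6}$, and use monotonicity for $\sqrt K\le t\le K$. Then $\mathbb P(F_t)\le Ct^{-6}$ for all $t\ge9$.

Under $T$, every field has standard deviation at least $r^K$. By the choice of $\eta$, the $T$-probability that some shifted field lies in $[-2\eta,2\eta]$ is at most $\zeta$. So if $T1_{F_t}\le1/4$, the shifted pattern has $b=1$ with $T$-probability at least $1/2$.

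The shift adds $m$ to $z^0$, and its squared length after whitening is at most $t^2r^{-6}$. By (F1), $p\ge\frac14e^{-t^2/r^6}$ outside an event of probability $4\mathbb P(F_t)\le Ct^{-6}$. Integrating this tail proves (4).

*Step 3: comparison with $f$.* Let $p_0=T1\{h(x^0)>0\}\ge p$. We have $\mathbb P(0<h(x^0)\le\zeta)\le C(\zeta+K^{-1/2})$. Lemma 8 with $t=0$ and $u=\zeta$, together with the choice of $\eta$, then gives
$$\mathbb E(p_0-p)\le C\zeta.$$

Under $T$, the vote $h(x^0)$ has some mean $\bar h$ and variance
$$S^2=K^{-1}\sum_\ell\big(1-(T\operatorname{sign}x_\ell^0)^2\big).$$
Two conditionally independent copies of $x_\ell^0$ have correlation at most $1-v_\ell^2$. So the $\ell$-th summand has expectation at least $\frac2\pi\arccos(1-v_\ell^2)\ge0.9v_\ell$. The inequality of arithmetic and geometric means gives $\mathbb ES^2\ge0.9r$. Also $\operatorname{Var}S^2\le1/K$. Hence $S^2\ge r/2$ with probability at least $1-\zeta$.

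On that event, Berry–Esseen puts the $T$-law of $h(x^0)$ within Kolmogorov distance $C/\sqrt{Kr}\le\zeta$ of $H\sim\mathcal N(\bar h,S^2)$. If $\bar h\ge0$, then $p_0\ge1/2-\zeta$. If $\bar h<0$, put
$$e_0=\exp\Big(-\frac{\bar h^2}{2(1+\varepsilon/3)S^2}\Big).$$
The function $f$ is monotone in $h$, and $\rho^2\le\varepsilon S^2/3$. Therefore
$$Tf\le\mathbb P(H>0)+\mathbb Ee^{-H^2/2\rho^2}+2\zeta\le2e_0+2\zeta .$$
The Gaussian tail lower bound gives
$$p_0+\zeta\ge\mathbb P(H>0)\ge c_\varepsilon e^{-(1+\varepsilon/3)\bar h^2/2S^2}\ge c_\varepsilon e_0^{1+\varepsilon}.$$
Combining all cases and decreasing $c_\varepsilon\le1/2$, we obtain
$$c_\varepsilon(Tf)^{1+\varepsilon}\le p+\mathcal R,\qquad\mathcal R\ge0,\quad\mathbb E\mathcal R\le C\zeta .$$

*Step 4: conclusion.* Jensen's inequality gives
$$(1+\varepsilon)\ln\langle Tf\rangle-\ln\langle p\rangle\le\ln\frac1{c_\varepsilon}+\ln\Big(1+\frac{\langle\mathcal R\rangle}{\langle p\rangle}\Big)\le\ln\frac1{c_\varepsilon}+e^L\langle\mathcal R\rangle+\frac{(\ln\langle p\rangle)^2}L .$$
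The last step uses $\ln(1+x/y)\le\ln(1+xe^L)+(\ln(1/y)-L)_+$.

The function $(\ln p)^2$ is convex on $(0,1]$, so by (4) the last term has expectation at most $1$. Since $L$ does not depend on $\zeta$, we can choose $\zeta$ with $C\zeta e^L\le1$. The lemma follows with $B=\ln(1/c_\varepsilon)+2$. ∎

### 4. Proof of Theorem 1(a)

*Parameters.* Choose $\varepsilon\in(0,1/2)$ with $(1+2\varepsilon)\alpha<(1-\varepsilon)\alpha'$, and let $A=\max(1,\alpha')$. Put $r=s^{1-\varepsilon/2}$ and $\rho^2=2C_As\ln(1/s)$. Choose $s$ so small that $r<1/2$, $\rho^2\le\varepsilon r/6$, and
$$(1-\varepsilon)\ln(3e/s)+2\alpha B+1\le R:=\ln(1/2r).\tag{5}$$
This is possible because $B$ depends only on $\varepsilon$.

Take $\zeta,M,K_0$ from Lemma 9. Enlarge $K_0$ so that Lemma 7 applies and $K_0^{-1/3}\le s\ln(1/s)$. All these constants depend only on $\alpha$ and $\alpha'$. The finitely many $K<K_0$ are covered by Theorem 2, since $\Lambda(\theta)\le2/\theta^2$ for $\theta\le1$. So let $K\ge K_0$. Take any list of replicas with $\omega\le\zeta$, and $\eta$ as in Lemma 9.

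Fix $\beta$. Let $Z_{i,j}$ be the $\lambda$-integral of $i$ factors $f$ and $j$ factors $b_\beta$, all with independent patterns. Define
$$\Psi(i,j)=\mathbb E\max\{\ln Z_{i,j},-RN\},\qquad P'=\lfloor(1+2\varepsilon)\alpha N\rfloor .$$

*The relaxed volume.* Let $n_0=\lfloor(1-\varepsilon)n\rfloor$ and $N_0=Kn_0$. The integrand of $Z_{P',0}$ depends only on $W$. A uniform unit vector of $\mathbb R^n$ is the image of a uniform unit vector of $\mathbb R^{n_0}$ under an independent uniform isometric embedding. Jensen's inequality over these embeddings gives $\mathbb E\ln Z_{P',0}\ge\mathbb E\ln\tilde Z$, where $\tilde Z$ is the same integral with $n_0$ inputs per unit.

For large $n$ we have $P'\le\alpha'N_0$, so the smaller network has a solution w.h.p. The weights within $s$ of it in every unit have measure at least $(s/3)^{N_0}$. By Lemma 7, they all satisfy $\prod_\mu f\ge e^{-N_0}$. In any case $\ln\tilde Z\ge-P'M^2/2\rho^2$. Hence
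$$\Psi(P',0)\ge-(1-\varepsilon)N\ln(3e/s)-o(N).\tag{6}$$

*Interpolation.* Condition on the patterns in $Z_{i,j}$, and let $u=\ln Z_{i,j}+RN$. If $u<0$, a new factor leaves the truncated logarithm unchanged. If $u\ge0$, a new factor $\varphi$ changes it by $\max\{\ln\langle\varphi\rangle,-u\}$, and the Gibbs measure has density at most $(2r)^{-N}$. For real $x,y$ and $u\ge0$,
$$(1+\varepsilon)\max\{x,-u\}-\max\{y,-u\}\le[(1+\varepsilon)x-y]_+ .$$
Lemma 9 therefore gives, uniformly in $i$ and $j$,
$$\Psi(i+1,j)\le\frac1{1+\varepsilon}\Psi(i,j+1)+\frac\varepsilon{1+\varepsilon}\Psi(i,j)+B+o(1).$$
Iterating, we get
$$\Psi(P',0)\le\mathbb E\Psi(0,P'')+BP'+o(N),\qquad P''\sim\mathrm{Bin}\big(P',\tfrac1{1+\varepsilon}\big).$$
W.h.p. $P''\ge P$. Also $\Psi(0,j)$ lies in $[-RN,0]$ and is non-increasing in $j$. With (5) and (6), this yields
$$\Psi(0,P)\ge-(R-1)N-o(N).$$
By (3), $\Psi(0,P)\le\max\{\mathbb E\ln Z_\beta,-RN\}+O(\sqrt N)$. So $\mathbb E\ln Z_\beta\ge-RN$ for large $n$. This holds for every $\beta$, and Proposition 6 gives, for either input law, a normalized solution $W$ with
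$$\sum_a\mathscr V(W,\theta_a)\ge-R-1.\tag{7}$$

*Choice of the replicas.* For each integer $j$ with $\theta_{\min}/2<2^{-j}\le\theta_*$, let $y_j=\lceil e^{c_\zeta\Lambda(2^{1-j})/4}\rceil$. Place $y_j$ replicas at each of the distances $2^{-j}(1+i/y_j)$, $0\le i<y_j$. Then
$$\omega\le4\sum_{j:\,2^{-j}\le\theta_*}e^{-c_\zeta2^{j-2}}\le\zeta$$
for a small $\theta_*\le1/6$ that depends on neither $K$ nor $\theta_{\min}$.

Since $\mathscr V\le0$, (7) gives $\mathscr V\ge-(R+1)/y_j$ at each distance of level $j$. Comparing Gaussian densities gives $\mathscr V(W,\theta)\ge\mathscr V(W,\theta')-\ln(\theta/\theta')$ for $\theta'\le\theta$. So for $2^{-j}\le\theta<2^{1-j}$,
$$\mathscr V(W,\theta)\ge-(R+2)/y_j\ge-(R+2)e^{-c_\zeta\Lambda(\theta)/16}.$$
For $\theta_*$ small enough this is at least $-e^{-c_\zeta\Lambda(\theta)/32}$. ∎

*Remark.* Take $Y=0$ and $r=1/4$. Steps 1 and 2 of Lemma 9 show that each factor $b_\beta$ lowers $\Psi$ by at most $\sqrt L+o(1)$, where $L$ is now absolute. If $\alpha\sqrt L<\ln2$, the truncation is not reached, and Proposition 6 gives solutions for all large $K$. Linear algebra gives $\alpha_c(K)\ge1/K$ for the rest. Thus $\inf_K\alpha_c(K)>0$.

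## Appendix E: Upper bounds on the local entropy

### 1. Proof of Theorem 1(b)

Let $\theta\le1$. Constants here depend only on $\alpha$. Put
$$p_\mu(W)=\gamma\{G:h_\mu(W+\theta G/\sqrt n)\le-1\}.$$
By (F3), this equals $\mathbb P_z(h(x^\mu+\theta z)\le-1)+o(1)$, uniformly in $W$ and $\mu$, with $z$ standard Gaussian in $\mathbb R^K$.

*Step 1: many patterns can fail.* We claim that w.h.p., for every normalized $W$, at least half of the patterns have $p_\mu\ge p:=e^{-C\Lambda(\theta)}$.

Let $t$ be a large constant, and suppose first that $K\ge t^2$. Put $m=t/\sqrt K$, $I=[0,m+\theta]$ and
$$\psi(x)=\mathbb E_z\operatorname{sign}(x-m1_I(x)+\theta z_1).$$
For a standard Gaussian $x$,
$$\mathbb E\psi(x)=-2\,\mathbb P(x\in I,\ 0<x+\theta z_1<m)\le-m/30,$$
as one sees by restricting to $z_1\in[-1,0]$. So $\bar h_\mu=K^{-1/2}\sum_\ell\psi(x^\mu_\ell)$ has mean at most $-t/30$ and variance at most $1$. Let $J_\mu=\{\ell:x^\mu_\ell\in I\}$.

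Both $\phi=\psi$ and $\phi=1_I$ have total variation at most $10$. Each is thus a constant plus a signed mixture of half-line indicators, of mass at most $10$. Applying (F7) to each unit gives
$$\mathbb E\sup_W\frac1P\sum_\mu\epsilon_\mu K^{-1/2}\sum_\ell\phi(x_\ell^\mu)\le C\sqrt{Kn/P}\le C.$$
Use symmetrization, the contraction principle and bounded differences. For a constant $C_1$ independent of $t$, w.h.p. every normalized $W$ satisfies
$$\frac1P\sum_\mu|\bar h_\mu-\mathbb E\bar h_\mu|\le C_1,\qquad\frac1P\sum_\mu|J_\mu|\le K\theta+(t+C_1)\sqrt K .$$

Take $t=30(4C_1+3)$. By Markov's inequality, at least half of the patterns have both $\bar h_\mu\le-3$ and $|J_\mu|\le C(K\theta+\sqrt K)$. For such a pattern, lowering the fields in $J_\mu$ by $m$ gives $h\le-1$ with probability at least $3/4$, by Chebyshev's inequality. This shift of $z$ has squared length $|J_\mu|m^2/\theta^2\le C\Lambda(\theta)$. The claim follows from (F1).

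If $K<t^2$, then (F3) shows that half of the patterns have $|x^\mu|\le C$. Shifting all their fields to $-1$ gives $h\le-1$ with probability at least $2^{-K}$. The squared length of the shift is at most $C/\theta^2\le C\Lambda(\theta)$, so the claim holds again.

*Step 2: from patterns to volume.* Let $\delta=-\mathscr V(W,\theta)$. By (F3), the vectors $(\xi_\ell^\mu\cdot G_\ell/\sqrt n)_\ell$ satisfy (F6) with $q=CK$. Thus $e^{-\delta N}\le(1-p)^{P/2q}$, so
$$\delta\ge cp/K.\tag{8}$$
This suffices for bounded $K$. Suppose that $K$ is large and $\delta\le10^{-3}$.

By (F1) and (8), with $\gamma$-probability $1-o(1)$, uniformly in $W$, the vector $G$ is within $3\sqrt{\delta N}$ of a vector that gives a solution. We may also assume that all $|w_\ell+\theta G_\ell/\sqrt n|\ge1/2$. After normalization, the two weight vectors have $d\le12\sqrt\delta$.

Lemma 7 with $M=1$ then bounds the number of patterns with $h_\mu\le-1$ by $C(\delta^{1/4}+K^{-1/3})N$. The expectation of this number is at least $pP/2$, so
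$$p\le C(\delta^{1/4}+K^{-1/3}).$$
Hence either $\delta\ge cp^4$ or $K\le Cp^{-3}$. In the second case (8) also gives $\delta\ge cp^4$. Since $\Lambda\ge1$, we conclude that $\delta\ge e^{-C\Lambda(\theta)}$. ∎

### 2. The parity machine

We prove Proposition 3. Fix a normalized $W$ and an integer $y$, and draw $y$ independent perturbed copies $W^a$ at distance $\theta$. Call unit $\ell$ *regular* if the Gram matrix of $(w_\ell^a)_{a\le y}$ has spectrum in $[1/L,L]$.

Apply (F4) to the components orthogonal to $w_\ell$, and use Gaussian norm tails. For $L=L(\alpha,\theta,y)$ large, a unit is irregular with probability at most $2^{-4\alpha yn}$. So at least half of the units are regular, except with probability $2^K2^{-2\alpha yN}$.

On a regular unit, every sign vector of the $y$ fields has probability bounded below. Hence $|\mathbb E\prod_{a\in S}\operatorname{sign}(w_\ell^a\cdot\xi_\ell)|\le1-c$ for all $S\ne\emptyset$, with $c=c(L,y)>0$. Expand the product of the $y$ indicators $(1+\sigma\prod_\ell\operatorname{sign}(w^a_\ell\cdot\xi_\ell))/2$. If half of the units are regular and $K$ is large, all copies store a given pattern with probability at most
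$$2^{-y}+(1-c)^{K/2}\le2^{1-y}.$$
Therefore $\mathbb Ee^{yN\mathscr V(W,\theta)}\le2\cdot2^{(1-y)P}$ for large $n$.

By Markov's inequality, w.h.p.
$$\mathscr V\le-\alpha\ln2+\frac{\alpha+1+\ln(3/s)}y$$
at every point of a product of $s$-nets. By (F1), moving from any normalized $W$ to the nearest net point changes $\sqrt{-\mathscr V}$ by at most $s/\theta$. Choose $s$ small, then $y$ large, and then $K$ large. ∎
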